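\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\vep}{\varepsilon}

\title{A Short Proof of the Width Bound for\\ Catoni-style Confidence Sequences under Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Bhatt, Fang, Li and Samorodnitsky on the width of Catoni-style confidence sequences under a bounded $p^{th}$ moment, $p\in(1,2]$. Most of the original proof is spent on the existence and location of the roots of an equation of degree $p$. We show that no equation has to be studied: Markov's inequality, applied at one explicit point, gives the theorem with the same condition and the same constants. We also show by example that an extra factor $\alpha$ in the printed statement, which is absent from the conclusion of the original proof, has to be removed.
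\end{abstract}

\section{Introduction}

In a sequential experiment the analyst examines the data as they arrive and may stop at any time. Confidence sequences~\cite{DR67} are interval estimates that remain valid under such monitoring.

Formally, given i.i.d.\ observations $X_1,X_2,\ldots$ with mean $\mu$, a $(1-\alpha)$-\textit{confidence sequence} consists of intervals $I_n$, each computed from the first $n$ observations, such that $\bbp(\mu\in I_n\text{ for all }n)\geq 1-\alpha$. For heavy-tailed data the intervals are usually defined implicitly. Their coverage is then easy to check, but their width is random and needs a separate analysis.

\textbf{Literature.}
Catoni~\cite{Cat12} introduced the influence functions used below and, for finite variance, trapped his estimator between the roots of two quadratic equations. Chen, Jin, Li and Xu~\cite{CJLX21} and Bhatt, Fang, Li and Samorodnitsky~\cite{BFLS22a} extended this analysis to a finite $p^{th}$ moment with $p<2$. The roots then have no closed form, and both papers identify this as the difficulty. Wang and Ramdas~\cite{WR23} turned Catoni's estimator into a confidence sequence and adapted his analysis to bound its width at a fixed time.

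Our subject is the main theorem of Bhatt, Fang, Li and Samorodnitsky~\cite[Theorem 3]{BFLS22}, which bounds the width simultaneously over time for every $p\in(1,2]$, again by locating roots. That work is developed further, including stitched confidence sequences, in its journal version~\cite{FBLS} and by Wei, Stoyanov, Chen and Chen~\cite{WSCC24}. The full proofs in these last two papers were not available to us, so our detailed comparison is with~\cite{BFLS22}.

The argument closest to ours is the Chernoff bound at a fixed margin for monotone M-estimators. This is a classical device, stated in general form by van Parys and Zwart~\cite[Theorem 1]{PZ26}. Their statement concerns a point estimator with equal weights and takes the exponential moment bound as a hypothesis. We use the same device, but no result from any of these papers enters our proofs.

The contributions are the following:
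\begin{itemize}
\item We prove the width theorem of~\cite{BFLS22} by one chain of inequalities. The analysis of roots, the auxiliary supermartingales and the maximal inequality all drop out.
\item We settle a discrepancy in~\cite{BFLS22}. The failure probability is printed there as $\alpha\sum_n\vep_n$, whereas the proof arrives at $\sum_n\vep_n$. We prove the second bound and show that the first is false.
\end{itemize}

\textbf{Organization.} Sec.~\ref{sec:PF} defines the confidence sequence. Sec.~\ref{sec:W} states the width theorem and compares the two proofs. Sec.~\ref{sec:LB} deals with the extra factor $\alpha$. Sec.~\ref{sec:P} contains the proofs.

\section{Problem Formulation}\label{sec:PF}

Fix $p\in(1,2]$ and $\alpha\in(0,1)$. Let $X_1,X_2,\ldots$ be i.i.d.\ with $\bbe X_1=\mu$ and $\bbe|X_1-\mu|^p\leq v_p$. Let $C_p>0$, and let $\phi:\bbr\to\bbr$ be any non-decreasing function with
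\begin{equation}\label{e:phi}
-\log(1-x+C_p|x|^p)\leq\phi(x)\leq\log(1+x+C_p|x|^p),\qquad x\in\bbr.
\end{equation}
Given non-random weights $\lambda_i>0$, put
\[
f_n(x)=\sum_{i=1}^n\phi\bigl(\lambda_i(X_i-x)\bigr),\qquad
b_n=\log\frac2\alpha+C_pv_p\sum_{i=1}^n\lambda_i^p .
\]
The Catoni-style confidence sequence of~\cite{WR23,BFLS22} is
\[
I_n(\alpha)=\{x\in\bbr:\ -b_n\leq f_n(x)\leq b_n\}.
\]
Since $f_n$ is non-increasing, $I_n(\alpha)$ is an interval. We write $|I_n(\alpha)|$ for its length, which is $0$ if the interval is empty. In~\cite{BFLS22} the weights also satisfy
\begin{equation}\label{e:lambda}
\lambda_n\to0,\qquad\sum_{n=1}^\infty\lambda_n^p=\infty .
\end{equation}
Our upper bound does not need~\eqref{e:lambda}, and our counterexample satisfies it.

\textbf{Objective.} We want explicit non-random bounds on $|I_n(\alpha)|$ that hold simultaneously in $n$ with high probability.

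\section{Width of the Catoni-style Confidence Sequence for $p\in(1,2]$}\label{sec:W}

In this section, we state the width theorem. For numbers $t_i\in(0,1)$, abbreviate the three sums that occur in it by
\[
A_n=\sum_{i=1}^n\lambda_i,\qquad
H_n=\log\frac2\alpha+C_pv_p\sum_{i=1}^n\lambda_i^p\bigl(1+t_i^{1-p}\bigr),\qquad
K_n=C_p\sum_{i=1}^n\lambda_i^p(1-t_i)^{1-p}.
\]

\begin{theorem}[Bhatt, Fang, Li and Samorodnitsky]\label{thm:W}
Let $\lambda_n>0$, $t_n\in(0,1)$, $\tau_n>0$ and $\vep_n\in(0,1)$ be non-random. Put $G_n=H_n+\log(2/\vep_n)$ and $r_n=(1+\tau_n)G_n/A_n$, and let $\mathcal N$ be the set of all $n$ such that
\begin{equation}\label{e:cond}
G_n\leq\frac{\tau_n^{1/(p-1)}}{(1+\tau_n)^{p/(p-1)}}\cdot\frac{A_n^{p/(p-1)}}{K_n^{1/(p-1)}}.
\end{equation}
Then, on an event of probability at least $1-\sum_{n\in\mathcal N}\vep_n$,
\begin{equation}\label{e:loc}
I_n(\alpha)\subset(\mu-r_n,\ \mu+r_n)\quad\text{for all }n\in\mathcal N.
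\end{equation}
In particular, if
\begin{equation}\label{e:eps}
\vep_n=\alpha\exp\Bigl\{-C_pv_p\sum_{i=1}^n\lambda_i^pw_i\Bigr\}\quad\text{with}\quad 0\leq w_i\leq1+t_i^{1-p},
\end{equation}
then on the same event
\begin{equation}\label{e:width}
|I_n(\alpha)|\leq4(1+\tau_n)\,
\frac{C_pv_p\sum_{i=1}^n\lambda_i^p\bigl(1+t_i^{1-p}\bigr)+\log(2/\alpha)}{\sum_{i=1}^n\lambda_i}
\quad\text{for all }n\in\mathcal N.
\end{equation}
\end{theorem}

Condition~\eqref{e:cond} is condition (9) of~\cite{BFLS22}, and~\eqref{e:width} is the event in Theorem 3 there. That paper uses two versions of $\vep_n$, which correspond to
\begin{equation}\label{e:w}
w_i=(1+t_i)^{1-p}\ \text{ in the statement},\qquad w_i=1+t_i^{1-p}\ \text{ in the proof}.
\end{equation}
Both are covered by~\eqref{e:eps}. The second choice gives the final conclusion (33) of the original proof, and~\eqref{e:loc} gives its more general bound (32) for arbitrary $\vep_n$.

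The original proof fixes the error probability and solves for the radius. It builds a non-random envelope for $f_n$ from a family of supermartingales and asks where the envelope meets the level $-b_n$ (displays (12)--(18) in~\cite{BFLS22}). It then minimizes the envelope to decide when a root exists ((19)--(23)). Finally, it rescales the equation to $y^p-y+D=0$ and estimates the smallest root ((24)--(29)).

We take the radius $r_n$ as given and bound the probability. Markov's inequality shows that $I_n(\alpha)$ reaches $\mu+r$ with probability at most $\exp(H_n-A_nr+K_nr^p)$. At $r=r_n$ the linear term is $(1+\tau_n)G_n$, and~\eqref{e:cond} says exactly that the term of degree $p$ is at most $\tau_nG_n$.

Two elementary facts are common to both proofs and are not ours. One is the exponential moment estimate, which goes back to~\cite{Cat12,CJLX21} and, with a free splitting parameter, to~\cite{BFLS22a}. The other is the algebra behind~\eqref{e:cond}, which underlies the root estimate $y\leq(1+\tau_n)D$ of~\cite{BFLS22a,BFLS22}. Both are used without derivation in~\cite{BFLS22}, and both are derived below.

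\section{Lower Bound on the Failure Probability ($p=2$)}\label{sec:LB}

In this section, we explain why Theorem~\ref{thm:W} is the full form of the result. The statement in~\cite{BFLS22} gives~\eqref{e:width} probability at least $1-\alpha\sum_n\vep_n$. The proof there ends with $1-\sum_n\vep_n$, written with the factor $\alpha$ of~\eqref{e:eps} in front of the sum. The statement therefore counts $\alpha$ twice, and no other proof can supply the second factor.

\begin{theorem}\label{thm:LB}
Let $p=2$ and $C_2=1/2$, and define $\vep_n$ by~\eqref{e:eps} with either choice in~\eqref{e:w}. For every $c>0$ there are a distribution, a function $\phi$ and parameters as in Theorem~\ref{thm:W}, satisfying~\eqref{e:lambda}, for which~\eqref{e:width} fails with probability greater than $c\,\alpha\sum_{n=1}^\infty\vep_n$.
\end{theorem}

In the example, one large observation makes the interval very long, and such an observation has probability of larger order than $\alpha^2$. The proof of Theorem~\ref{thm:W} does not use this result.

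Note also that~\eqref{e:lambda} does not make the sequence~\eqref{e:eps} summable, contrary to the last sentence of the proof in~\cite{BFLS22}. For $t_i=1/2$ and $\lambda_i=a\,i^{-1/p}$, either choice in~\eqref{e:w} gives $\vep_n$ of order $n^{-\gamma}$, with $\gamma<1$ when $a$ is small. In that case one can use~\eqref{e:loc} with $\vep_n=\alpha/(n(n+1))$ and $\tau_n=1$. Then $G_n$ and $K_n$ are of order $\log n$ and $A_n$ is of order $n^{(p-1)/p}$, so~\eqref{e:cond} holds for all large $n$. Hence, with probability at least $1-\alpha$, the width is $O(n^{-(p-1)/p}\log n)$, which is the rate stated in~\cite{BFLS22}.

\section{Proofs of Main Results}\label{sec:P}

\textbf{Proof of Theorem~\ref{thm:W}}: Fix $n\in\mathcal N$. Raising~\eqref{e:cond} to the power $p-1$ and multiplying by $K_nG_n(1+\tau_n)^p/A_n^p$ gives $K_nr_n^p\leq\tau_nG_n$. By convexity of $|\cdot|^p$,
\begin{equation}\label{e:convex}
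\bbe|X_i-\mu-r_n|^p
=\bbe\Bigl|t_i\,\frac{X_i-\mu}{t_i}+(1-t_i)\,\frac{-r_n}{1-t_i}\Bigr|^p
\leq t_i^{1-p}v_p+(1-t_i)^{1-p}r_n^p .
\end{equation}
Since $f_n$ is non-increasing, $I_n(\alpha)$ can meet $[\mu+r_n,\infty)$ only if $f_n(\mu+r_n)\geq-b_n$. Now
\begin{align*}
\bbp\bigl(f_n(\mu+r_n)\geq-b_n\bigr)
&\leq e^{b_n}\prod_{i=1}^n\bbe\,e^{\phi(\lambda_i(X_i-\mu-r_n))}
&&\text{(Markov, independence)}\\
&\leq e^{b_n}\prod_{i=1}^n\bigl(1-\lambda_ir_n+C_p\lambda_i^p\,\bbe|X_i-\mu-r_n|^p\bigr)
&&\text{(by~\eqref{e:phi})}\\
&\leq\exp\bigl\{H_n-A_nr_n+K_nr_n^p\bigr\}
&&\text{(by~\eqref{e:convex}, $1+u\leq e^u$)}\\
&\leq\exp\bigl\{H_n-(1+\tau_n)G_n+\tau_nG_n\bigr\}=\vep_n/2 .
\end{align*}
Replacing $X_i$, $\mu$ and $\phi(x)$ by $-X_i$, $-\mu$ and $-\phi(-x)$ preserves the hypotheses and reflects $I_n(\alpha)$, so the same bound applies to $(-\infty,\mu-r_n]$. A union bound over both sides and all $n\in\mathcal N$ gives~\eqref{e:loc}. Under~\eqref{e:eps} we have $\log(2/\vep_n)\leq H_n$, so $2r_n\leq4(1+\tau_n)H_n/A_n$, and~\eqref{e:width} follows. \hfill$\square$

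\medskip
Independence was used only to factor the expectation. If the data are adapted to a filtration $(\mathcal F_i)$ with $\bbe[X_i\mid\mathcal F_{i-1}]=\mu$ and $\bbe[|X_i-\mu|^p\mid\mathcal F_{i-1}]\leq v_p$, then each factor obeys the same non-random bound conditionally on $\mathcal F_{i-1}$. Successive conditioning gives the theorem in that setting too.

\medskip
\textbf{Proof of Theorem~\ref{thm:LB}}: Let $g(x)=1+x+x^2/2=(1+(1+x)^2)/2$, and take the continuous non-decreasing function
\[
\phi(x)=\begin{cases}\log g(x),&x\geq-1,\\ -\log2,&x<-1.\end{cases}
\]
The upper bound in~\eqref{e:phi} holds because $g\geq1/2$. The lower bound holds for $x\geq-1$ because $g(x)g(-x)=1+x^4/4\geq1$, and for $x<-1$ because then $g(-x)>2$.

Set $v_2=10^{-4}$, $t_i=1/50$ and $\tau_i=1$. For a large integer $N$, let
\[
\alpha=2e^{-0.24N},\qquad M=e^{0.23N},\qquad
\lambda_i=\begin{cases}1,&i\leq N,\\ i^{-1/4},&i>N.\end{cases}
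\]
These weights satisfy~\eqref{e:lambda}. Let $X_i$ take each of the values $\pm M$ with probability $v_2/(2M^2)$, and the value $0$ otherwise. Its mean is $0$ and its variance is $v_2$.

At time $N$ we have $A_N=N$, $K_N=N/1.96$ and $H_N=0.24255N$. Thus $G_N\leq2H_N=0.4851N$, while the right side of~\eqref{e:cond} equals $0.49N$. So $N\in\mathcal N$, and~\eqref{e:width} requires
\[
|I_N(\alpha)|\leq 8H_N/N<2 .
\]

Consider the event $E=\{X_1=M,\ X_2=\cdots=X_N=0\}$. On $E$, for $1\leq x\leq M/2$,
\[
f_N(x)=\log g(M-x)-(N-1)\log2,\qquad M^2/8\leq g(M-x)\leq M^2 .
\]
Since $0<\log2-0.46<0.234$, it follows for large $N$ that
\[
|f_N(x)|\leq(\log2-0.46)N+\log4\leq0.24N\leq b_N .
\]
Hence $[1,M/2]\subset I_N(\alpha)$ on $E$, and~\eqref{e:width} fails on $E$ for large $N$. As $N\to\infty$,
\[
\bbp(E)=\frac{v_2}{2M^2}\Bigl(1-\frac{v_2}{M^2}\Bigr)^{N-1}\sim\frac{v_2}{2}\,e^{-0.46N}.
\]
On the other hand, both choices in~\eqref{e:w} have $w_i\geq1/2$, and $\sum_{i=1}^n\lambda_i^2\geq\sqrt n$ for all $n$. Therefore
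\[
\alpha\sum_{n=1}^\infty\vep_n\leq4e^{-0.48N}\sum_{n=1}^\infty e^{-v_2\sqrt n/4}.
\]
The last series converges and does not depend on $N$. So $\bbp(E)>c\,\alpha\sum_n\vep_n$ once $N$ is large enough. \hfill$\square$

\section{Conclusion}

The width theorem of~\cite{BFLS22} follows from convexity, Markov's inequality at the point $\mu+r_n$, and a union bound. Its hypothesis~\eqref{e:cond} is the inequality $K_nr_n^p\leq\tau_nG_n$ in another form, so the roots that make the case $p<2$ awkward never have to be introduced. The proof keeps the condition and the constants of the original and applies to every non-decreasing influence function satisfying~\eqref{e:phi}. The failure probability is at most $\sum_n\vep_n$, and this bound cannot be improved by a factor of order $\alpha$.

\end{document}
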